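# The Exact Cost of Demand Learning in Network Revenue Management with Fair Resource-Consumption Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who prices $N$ products under unknown linear demand may also want its resources to be consumed evenly. Chen, Lyu, Wang and Zhou (2024) model this goal by a concave regularizer and prove a regret bound of $\widetilde O(N^{5/2}\sqrt T)$ over $T$ periods. We ask what the regularizer does to the cost of learning, and we determine that cost with its leading constant. For every regularizer in their class and almost every demand model with interior optimal prices, the local minimax regret is $(k\sigma+o(1))\sqrt T$. Here $\sigma$ is the standard deviation of one period's revenue net of shadow prices, and $k\in[0,N]$ measures the freedom that balancing and capacity leave to the sales plan. For piecewise-linear regularizers such as max-min fairness, $k$ is the dimension of a polyhedron. When that dimension is zero, the regret falls to $(\beta+o(1))\log T$ with an explicit $\beta$. Raising the weight on fairness can therefore lower the cost of learning from order $\sqrt T$ to order $\log T$.

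## 1. Introduction

In price-based network revenue management (NRM), a retailer prices products that draw on shared resources. Chen, Lyu, Wang and Zhou (2024), henceforth CLWZ, study this problem with unknown linear demand. They add to the revenue a concave regularizer that rewards balanced consumption over the season.

Their analysis treats balancing as an extra burden on the learner, and their regret bound increases with the Lipschitz constant of the regularizer. Two situations suggest that balancing can also help.

**Ties between suppliers:** Max-min fairness tends to equalize the consumption of the least-used resources. Small errors in the estimated price sensitivities do not break these ties. The retailer need not learn precisely how profitable it would be to break them.

**Fairness against capacity:** Raising the use of one resource may push other resources to capacity. If enough constraints bind, the optimal sales quantities no longer depend on the fine details of demand. It only remains to find prices that sell those quantities.

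We therefore ask how the unavoidable cost of learning depends on the regularizer. Let mean demand be $\alpha+Bp$, let $\Sigma$ be the noise covariance, and let $y^*$ be the optimal fluid sales rate. We prove that the local minimax regret is
$$
(k\sigma+o(1))\sqrt T,\qquad \sigma=\|B^{-\top}y^*\|_\Sigma,\qquad k=\operatorname{tr}P^{1/2},
$$
where $P$ is the normalized sensitivity of $y^*$ to marginal revenue. If $y^*$ does not respond at all to small changes in marginal revenue, the regret is
$$
(\beta+o(1))\log T,\qquad \beta=-\operatorname{tr}(B^{-1}\Sigma).
$$
Both statements concern regret against the optimal policy that knows the demand model.

### 1.1. Main technical challenges

An exact constant requires us to control effects that an $\widetilde O(\sqrt T)$ analysis can ignore.

1. The objective has kinks, created by the regularizer and by inventory. Uncorrected demand noise at a kink costs order $\sqrt T$, which is as large as the quantity we want to measure.
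2. The level of demand is unknown, so slopes are learned only from the dispersion of prices around their random average. The usual van Trees argument measures dispersion around a fixed price and loses the constant.
3. In the logarithmic regime, the gap between the fluid value and the optimal policy is as large as the regret itself.

### 1.2. Our contributions

First, we give a policy that comes arbitrarily close to the constant $k\sigma$ without knowing the demand parameters or $\Sigma$. It probes each direction in proportion to the square root of its sensitivity, commits to sales quantities, and meets them by feedback. It solves at most $2N+2$ convex programs during the season.

Second, we prove the matching lower bound by applying the van Trees argument along a direction that depends on the observed data.

Third, we show that in the logarithmic regime the loss against the fluid value has two equal parts. A loss of $\beta\log T$ comes from finding the right prices early in the season. Another $\beta\log T$ comes from absorbing noise at the end, and an informed retailer pays this part too.

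### 1.3. Related Works

**NRM with demand learning.** Following Besbes and Zeevi (2012), this literature establishes orders of growth. Miao and Wang (2024) obtain $\widetilde O(N^{3.25}\sqrt T)$ regret for nonparametric demand, using local price corrections to offset errors in consumption. Ao et al. (2025) obtain $O(\sqrt T)$ for linear demand. For one parametric family, Ao et al. (2026) place the minimax fluid regret between $2^{-22}\sqrt T$ and $7\sqrt T$. Chen, Jasin and Duenyas (2021) obtain $O(\log^2T)$ for well-separated families, in which every price identifies the parameter. In our model no single price does. We know of no earlier matching leading constants for NRM with unknown linear demand, with or without a regularizer.

**Balancing and feedback control.** Regularized allocation is due to Balseiro et al. (2021), and Ma et al. (2022) obtain logarithmic regret for it. In those models a request is seen before the decision, so no experimentation is needed. With known demand and no regularizer, Jasin (2014) obtains $O(\log T)$ loss by spreading accumulated noise over the remaining periods. Wang and Wang (2022) show that a logarithmic gap to the fluid value is unavoidable. Our tracking rule combines Jasin's correction with the recursion of Robbins and Monro (1951), whose logarithmic cost in scalar root finding was computed by Lai and Robbins (1979).

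**Sharp constants.** Keskin and Zeevi (2014) prove an $\Omega(\sqrt T)$ bound for pricing by the van Trees inequality (Gill and Levit 1995). Colin et al. (2023) show that immediate exploration is optimal in an approximate model of regret. The closest exact result is by Gradina (2026), who finds the sharp $\sqrt T$ constant in a scalar control model where only injected random probes carry information. Neighborhoods of radius $T^{-1/4}$, early probing, and the final arithmetic–geometric mean step all appear there. That model has no unknown demand level, inventory or kinks.

The sensitivity of a solution map also governs local minimax error in stochastic optimization (Duchi and Ruan 2021, Davis et al. 2024). A trace of a matrix square root appears, up to constants, in the simple regret of quadratic bandits (Yu et al. 2023).

### 1.4. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_Q^2=x^\top Qx$. The unit vectors are $\mathbf e_i$, and $\|A\|_\infty$ is the largest absolute row sum. Constants $c,C$ and those in $O(\cdot)$ may depend on the fixed problem data. All estimates are uniform over the instances under consideration.

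### 1.5. Organization

Section 2 gives the model and defines $k$. Section 3 presents the policy, and Sections 4 and 5 develop its two building blocks. Section 6 states the main results, Section 7 evaluates them in examples, and Section 8 concludes. The proofs are in the E-Companion.

## 2. Model Description and Assumptions

There are $N$ products, $M$ resources and $T$ periods. The retailer knows the horizon, the consumption matrix $A\in\mathbb R_+^{M\times N}$, the initial inventory $T\gamma>0$ and the regularizer $\phi$.

In an *open* period the retailer posts a price $p_t$ from a compact box $\mathcal P$ and sells
$$
d_t=D_\theta(p_t)+\varepsilon_t,\qquad D_\theta(p)=\alpha+Bp,
$$
where $\theta=(\alpha,B)$ is unknown. In a *closed* period nothing is sold and $\varepsilon_t=0$. Closing plays the role of the stopping rule in CLWZ.

Let $z=T^{-1}\sum_td_t$. A policy $\pi$, possibly randomized, is admissible if $Az\le\gamma$ almost surely. Its value is
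$$
J^\pi=\mathbb E\Big[\sum_tp_t^\top d_t+T\phi(Az)\Big].
$$

### 2.1. Model Assumptions and Performance Measure

An *instance* consists of $\theta$ and the conditional laws of the noise. Our first assumption follows from those of CLWZ.

**Assumption 1.** The function $\phi$ is concave on $\{s\le\gamma\}$ and Lipschitz on its bounded subsets. We have $B+B^\top\prec0$ and $d_t\in[0,\bar d]^N$. Also $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$, where $\mathcal F_{t-1}$ contains the history and the decision for period $t$.

We work with sales rates. Let $\mathcal Y=\{y\in\mathbb R^N:Ay\le\gamma\}$, and define
$$
p_\theta(y)=B^{-1}(y-\alpha),\qquad R_\theta(y)=y^\top p_\theta(y),\qquad F_\theta(y)=R_\theta(y)+\phi(Ay).
$$
The revenue $R_\theta$ is quadratic with Hessian $-Q_\theta$, where $Q_\theta=-(B^{-1}+B^{-\top})\succ0$. The *plan* $y_\theta^*$ is the unique maximizer of $F_\theta$ on $\mathcal Y$.

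Fix a reference parameter $\theta_0=(\alpha_0,B_0)$ and a reference noise law $\nu$. Write
$$
y^*=y^*_{\theta_0},\qquad p^*=p_{\theta_0}(y^*),\qquad Q=Q_{\theta_0},\qquad g=\nabla R_{\theta_0}(y^*).
$$

**Assumption 2.** The instance with parameter $\theta_0$ and i.i.d. noise $\nu$ satisfies Assumption 1. The covariance $\Sigma$ of $\nu$ is positive definite, and $p^*$ lies in the interior of $\mathcal P$.

Let $\mathcal I(\delta)$ contain the instances that satisfy Assumption 1, have $|\theta-\theta_0|\le\delta$, and have $\|\operatorname{Cov}(\varepsilon_t\mid\mathcal F_{t-1})-\Sigma\|\le\delta$ in open periods. Let $J_{\rm opt}$ be the optimal value when the instance is known. The regret and the *local minimax regret* are
$$
\mathcal R^\pi(T)=J_{\rm opt}-J^\pi,\qquad \mathcal R^*(T,\delta)=\inf_\pi\sup_{\mathcal I(\delta)}\mathcal R^\pi(T).
$$

For $\theta$ near $\theta_0$, the fluid value is $J_{\rm D}=TF_\theta(y_\theta^*)$. For $y\in\mathcal Y$, put
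$$
\Delta_\theta(y)=\phi(Ay^*_\theta)-\phi(Ay)-\nabla R_\theta(y_\theta^*)^\top(y-y_\theta^*).
$$
This is nonnegative by optimality of $y^*_\theta$. The fluid loss of $y$ is
$$
G_\theta(y):=F_\theta(y_\theta^*)-F_\theta(y)=\tfrac12\|y-y_\theta^*\|_{Q_\theta}^2+\Delta_\theta(y).\tag{1}
$$

**Proposition 1.** *Let $y_t=\mathbb E[d_t\mid\mathcal F_{t-1}]$. Every admissible policy satisfies*
$$
J_{\rm D}-J^\pi=\mathbb E\Big[\tfrac12\sum_t\|y_t-y_\theta^*\|^2_{Q_\theta}+T\Delta_\theta(z)\Big].\tag{2}
$$

### 2.2. Balancing Regularizer: The Effective Dimension

We perturb marginal revenue by a vector $h$ and record how the plan responds:
$$
Y_\theta(h)=\arg\max_{y\in\mathcal Y}\{F_\theta(y)+h^\top y\},\qquad Y=Y_{\theta_0}.
$$

**Definition 1.** The parameter $\theta_0$ is *regular* if $Y$ is differentiable at $0$. It is *pinned* if $Y$ is constant near $0$. At a regular parameter, let $S$ be the Jacobian of $Y$ at $0$, and set
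$$
P=Q^{1/2}SQ^{1/2},\qquad k=\operatorname{tr}P^{1/2}.
$$
We call $k$ the *effective dimension*.

Call $\phi$ *polyhedral* if it is a minimum of finitely many affine functions. All four examples in CLWZ are polyhedral: weighted max-min, group max-min, range fairness and load balancing.

**Lemma 1.**

(a) *$Y_\theta(h)$ is Lipschitz in $(\theta,h)$ near $(\theta_0,0)$. For each $B_0$, Lebesgue-almost every $\alpha_0$ is regular. At a regular parameter, $P$ is symmetric and $0\preceq P\preceq I$.*

(b) *If $\theta_0$ is pinned, there is $b>0$ such that, for all $(\theta,h)$ near $(\theta_0,0)$, we have $Y_\theta(h)=y^*$ and $\Delta_\theta(y)\ge b|y-y^*|$ on $\mathcal Y$.*

(c) *Let $\phi$ be polyhedral, and let $\Phi=\arg\max_{y\in\mathcal Y}\{g^\top y+\phi(Ay)\}$. Then $\theta_0$ is regular exactly when $y^*$ lies in the relative interior of $\Phi$. In that case $Y$ is affine near $0$ and $k=\dim\Phi$. In particular, $k=0$ implies that $\theta_0$ is pinned.*

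The remaining constants are
$$
m=p^*-g=-B_0^{-\top}y^*,\qquad \sigma=\|m\|_\Sigma,\qquad \beta=\tfrac12\operatorname{tr}(Q\Sigma)=-\operatorname{tr}(B_0^{-1}\Sigma).
$$
The vector $m$ lists prices net of shadow costs. Thus $\sigma$ is the standard deviation of the realized value of what CLWZ call the adjusted revenue. Nonnegative demand and $\Sigma\succ0$ force $y^*\ne0$, so $\sigma>0$.

## 3. A Probe-and-Track Algorithm

The policy takes a tolerance $\eta>0$ and an integer $\ell=\ell_T$ with
$$
\ell/\log T\to\infty,\qquad \ell\le\log^{3/2}T.\tag{3}
$$
Put $a=(\log T/\ell)^{1/4}$, so that $a\to0$. Hats and tildes denote quantities computed from the corresponding estimates.

**Algorithm 1 (Probe and track).**

1. *Pilot.* Post each of $N+1$ fixed, affinely independent prices $\ell$ times. Let $\hat\theta$ be the least-squares estimate and $\hat\Sigma$ the sample covariance at the first price. Compute $\hat y=y^*_{\hat\theta}$, $\hat p=p_{\hat\theta}(\hat y)$ and $\hat\sigma=\|\hat B^{-\top}\hat y\|_{\hat\Sigma}$.
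2. *Measure sensitivity.* If $Y_{\hat\theta}(\pm a\mathbf e_i)=\hat y$ for all $i$ and both signs, set $\tilde\theta=\hat\theta$ and go to line 4. Otherwise, let $\hat S$ have columns $(Y_{\hat\theta}(a\mathbf e_i)-\hat y)/a$. Let $q_i$ be orthonormal eigenvectors of the symmetric part of $\hat Q^{1/2}\hat S\hat Q^{1/2}$, and let $\kappa_i$ be its eigenvalues clipped to $[0,1]$.
3. *Probe.* Put $v_i=\hat B^{-1}\hat Q^{-1/2}q_i$. For each $i$, post each of the two prices $\hat p\pm av_i$ for
$$
n_i=\big\lceil\hat\sigma\sqrt T(\sqrt{\kappa_i}+\eta)/(2a^2)\big\rceil
$$
periods. Let $\tilde\theta$ be the least-squares estimate from these periods alone.
4. *Track.* Run Algorithm 2 (Section 5) with input $\tilde\theta$.

Both algorithms close for the rest of the season if a step is undefined, if a prescribed price leaves $\mathcal P$, or if some resource has fewer than $\|A\|_\infty\bar d$ units left. They are therefore admissible.

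To see why square roots appear, let $\omega_i=2n_ia^2$. Probing direction $i$ costs about $\omega_i/2$. The estimation error that remains costs about $T\sigma^2\kappa_i/(2\omega_i)$. The smallest possible sum of these two costs is $\sigma\sqrt{\kappa_iT}$.

## 4. From Estimation Error to Planning Loss

Since $\phi$ and $\mathcal Y$ are known, estimation error affects the plan only through marginal revenue. From $\nabla R_\theta(y)=p_\theta(y)+B^{-\top}y$ we get, for $\theta'=(\alpha',B')$,
$$
\nabla R_{\theta'}(y)-\nabla R_\theta(y)=-B^{-1}(D_{\theta'}-D_\theta)(p_{\theta'}(y))+B^{-\top}(B'-B)^\top\big(-(B')^{-\top}y\big).\tag{4}
$$
Near the reference plan, the last factor is close to $m$. Only the $N$ slope combinations $B^\top m$ therefore need to be estimated precisely.

**Lemma 2.** *Let $\theta_0$ be regular, and let $\theta,\theta'$ lie within $r$ of $\theta_0$. As $r\to0$, the following hold.*

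(a) *$y^*_\theta=y^*+S(\nabla R_\theta(y^*)-g)+o(r)$.*

(b) *With $h=\nabla R_{\theta'}(y^*_{\theta'})-\nabla R_\theta(y^*_{\theta'})$,*
$$
G_\theta(y^*_{\theta'})=\tfrac12h^\top Sh+O(r|\theta'-\theta|^2)+o(r^2).
$$
*The last term is absent if $Y$ is affine near $0$.*

(c) *Fix $\epsilon>0$. If $x\in\mathcal Y$, $|x-y^*|=O(r)$ and $e=Q^{1/2}(x-y_\theta^*)$, then*
$$
G_\theta(x)\ge\tfrac12e^\top(P+\epsilon I)^{-1}e-o(r^2).
$$

## 5. Tracking a Sales Plan

Lemma 2(b) shows that an estimated plan has a second-order loss, even at a kink. To benefit from this, realized sales must match the plan to within $o(\sqrt T)$ units.

**Algorithm 2 (Tracking, started after period $t_0$ with input $\tilde\theta$).** Put $\tilde y=y^*_{\tilde\theta}$, $t_1=\lceil T/2\rceil$ and $Z_t=\sum_{s\le t}(d_s-\tilde y)$. Start at $p_{t_0+1}=p_{\tilde\theta}(\tilde y)$, and set
$$
p_{t+1}=\begin{cases}p_t-\tilde B^{-1}(d_t-\tilde y)/(t-t_0+\ell),&t_0<t<t_1,\\[2pt] p_{t_1}-\tilde B^{-1}Z_t/(T-t+\ell),&t_1\le t<T.\end{cases}
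$$

The first half of the season searches for the price that sells $\tilde y$. The second half removes the accumulated deviation.

**Lemma 3.** *Consider an instance in $\mathcal I(\delta_T)$, where $\delta_T\to0$. Condition on a history with $t_0=O(\sqrt T\log^{1/4}T)$ and $|\tilde\theta-\theta|\le\rho_T\to0$. Then Algorithm 2 satisfies*
$$
\tfrac12\mathbb E\sum_{t>t_0}\|y_t-\tilde y\|^2_{Q_\theta}\le(2\beta+o(1))\log T+O(\ell\rho_T^2),\qquad T\,\mathbb E|z-\tilde y|=o(\log T).\tag{5}
$$
*If $\tilde\theta=\theta$ and the price is held fixed until $t_1$, the first bound improves to $(\beta+o(1))\log T$.*

Apply the last statement with $t_0=0$. By Proposition 1, uniformly on $\mathcal I(\delta_T)$,
$$
0\le J_{\rm D}-J_{\rm opt}\le(\beta+o(1))\log T.\tag{6}
$$

## 6. Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** *Let $\theta_0$ be regular and let $\Lambda>0$.*

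(i) *Algorithm 1 satisfies*
$$
\limsup_{T\to\infty}\ \sup_{\mathcal I(\Lambda T^{-1/4})}\frac{\mathcal R^\pi(T)}{\sqrt T}\le\Big(k+\frac{N\eta}2\Big)\sigma.
$$

(ii) *For a constant $C$ that does not depend on $\Lambda$,*
$$
\liminf_{T\to\infty}\frac{\mathcal R^*(T,\Lambda T^{-1/4})}{\sqrt T}\ge k\sigma-\frac C{\Lambda^2}.
$$

*Hence the local minimax constant, obtained by letting $T\to\infty$ and then $\Lambda\to\infty$, is exactly $k\sigma$.*

Call $\delta_T$ *slowly vanishing* if $\delta_T\to0$ and $\delta_T=T^{-o(1)}$. An example is $1/\log T$.

**Theorem 2.** *Let $\theta_0$ be pinned and let $\delta_T$ be slowly vanishing.*

(i) *Uniformly on $\mathcal I(\delta_T)$, we have $J_{\rm D}-J_{\rm opt}=(\beta+o(1))\log T$.*

(ii) *$\mathcal R^*(T,\delta_T)=(\beta+o(1))\log T$.*

(iii) *Algorithm 1 has regret $O(\ell)$ on $\mathcal I(a^2)$.*

**Corollary 1.** *Let $\phi$ be polyhedral, $\theta_0$ regular and $\delta_T$ slowly vanishing. Then*
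$$
\mathcal R^*(T,\delta_T)=(1+o(1))\cdot\begin{cases}(\dim\Phi)\,\sigma\sqrt T,&\dim\Phi\ge1,\\ \beta\log T,&\dim\Phi=0.\end{cases}
$$

**Remark 1.** We always have $k\sigma\le N\max_{y\in[0,\bar d]^N}\|B_0^{-\top}y\|_\Sigma$. This bound does not involve the regularizer, the number of resources or the capacities, although the lower-order terms may depend on them.

**Remark 2.** The policy that attains $\beta$ in Theorem 2(ii) uses the center $\theta_0$, as the definition of $\mathcal R^*$ permits. Algorithm 1 uses no such information. At pinned parameters it exceeds order $\log T$ only by the factor $\ell/\log T$, which may diverge arbitrarily slowly.

## 7. Worked Examples

In each example, $\lambda$ is the weight on balancing.

**Example 1: Max-min fairness.** Take $A=I$, slack capacities and $\phi(s)=\lambda\min_is_i$. Suppose that $n$ resources tie for the minimum and each has $g_i<0$. Near $y^*$, the set $\Phi$ consists of the plans that keep these resources tied. Hence $k=N-n+1$, and each additional tied supplier removes one direction that must be learned precisely.

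**Example 2: A variance penalty.** Take $A=I$, $B_0=-I$, slack capacities and $\phi(s)=\text{const}-\lambda\sum_i(s_i-\bar s)^2$, where $\bar s$ is the mean coordinate. Then $P$ has the eigenvalue $1$ once and the eigenvalue $1/(1+\lambda)$ with multiplicity $N-1$. Therefore
$$
k=1+\frac{N-1}{\sqrt{1+\lambda}}.
$$

**Example 3: A fairness threshold.** CLWZ test their policy on the network
$$
A=\begin{bmatrix}1&1\\3&1\\0&5\end{bmatrix},\qquad D(p)=\begin{bmatrix}8-1.5p_1\\9-3p_2\end{bmatrix},\qquad\gamma=(10,8,20)^\top,
$$
with $\phi(s)=\lambda\min_is_i$ and $\lambda\in\{0,0.5,1,1.5\}$. Take noise in $[-1,1]^2$ with covariance $\varsigma^2I$. Restrict prices to $[1,4.6]\times[1,2.6]$, so that demand is nonnegative. The optimal prices below are interior to this box.

For $0\le\lambda<23/18$, only resource 2 binds, with multiplier $(34+15\lambda)/33$. Then $y^*=(37-6\lambda,\,65+18\lambda)^\top/22$ and $k=1$.

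For $\lambda>23/18$, resource 3 also binds, with multiplier $(18\lambda-23)/135$. The plan is then pinned at $(4/3,4)^\top$. Corollary 1 gives
$$
\mathcal R^*(T,\delta_T)\sim\begin{cases}\dfrac{\varsigma}{66}\sqrt{(74-12\lambda)^2+(65+18\lambda)^2}\,\sqrt T,&0\le\lambda<23/18,\\[8pt]\varsigma^2\log T,&\lambda>23/18.\end{cases}
$$
As $\lambda$ grows, the cost of learning rises from about $1.49\,\varsigma\sqrt T$ to about $1.60\,\varsigma\sqrt T$ and then becomes logarithmic. The threshold lies between two of the weights that CLWZ test.

## 8. Conclusion

A balancing regularizer affects the leading cost of learning through the plan it selects and the freedom it leaves around that plan. Each unit of effective dimension costs $\sigma\sqrt T$, and a pinned plan costs $\beta\log T$.

These results are asymptotic, and they assume a known horizon, interior prices and a nearly constant noise covariance. They also exclude a null set of parameters, such as the threshold in Example 3. If the variance depends substantially on price, the location of the probes matters as well, and the exact constant remains open.

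---

# E-Companion

## EC.1. Technical Tools

We use three standard facts.

* **Azuma–Hoeffding.** If $\varepsilon_t$ are uniformly bounded martingale differences and $C_t$ are deterministic matrices with $\sum_t\|C_t\|^2\le v$, then $\mathbb P(|\sum_tC_t\varepsilon_t|\ge x)\le Ce^{-cx^2/v}$.
* **Rademacher.** A Lipschitz map on $\mathbb R^N$ is differentiable almost everywhere.
* **Hoffman (1952).** The distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

In the lower bounds, $\Pi_r$ denotes the prior whose coordinates are independent with density proportional to $(1-x^2/r^2)_+^4$. Direct integration gives $\mathbb E|\nabla\log\Pi_r|^2+\mathbb E\|\nabla^2\log\Pi_r\|\le C/r^2$.

**Lemma EC.1.** *Let $\varrho$ be the product of $\Pi_r$ and a smooth positive likelihood whose first two log-derivatives are bounded. Let $\partial$ denote differentiation in the parameter along a bounded direction, which may depend on the data but not on the parameter. For every bounded function $f$ of the data and the parameter that is affine in the parameter,*
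$$
\mathbb E[f\,\partial\log\varrho]=-\mathbb E[\partial f],\qquad\mathbb E[(\partial\log\varrho)^2]=-\mathbb E[\partial^2\log\varrho].
$$

*Proof.* Fix the data. The direction is then constant, and $\varrho$ is twice continuously differentiable with compact support. Hence $\partial(f\varrho)$ and $\partial^2\varrho$ integrate to zero over the parameter. Now integrate over the data. ∎

## EC.2. Proofs for Section 2

*Proof of Proposition 1.* The conditional expected revenue in period $t$ is $R_\theta(y_t)$. This includes closed periods, because $R_\theta(0)=0$. Expand the quadratic $R_\theta$ around $y_\theta^*$, and use $\mathbb E\sum_ty_t=T\,\mathbb Ez$ in the linear term. ∎

*Proof of Lemma 1.* For $y\in\mathcal Y$, let $\mathcal G(y)$ be the convex set of vectors $g'$ for which $y$ maximizes $g'^\top x+\phi(Ax)$ over $x\in\mathcal Y$. The first-order condition reads
$$
y=Y_\theta(h)\iff\nabla R_\theta(y)+h\in\mathcal G(y).\tag{7}
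$$

(a) Let $y=Y_\theta(h)$ and $y'=Y_\theta(h')$. Adding their optimality inequalities gives
$$
\|y-y'\|^2_{Q_\theta}\le(h-h')^\top(y-y').\tag{8}
$$
So $Y_\theta$ is Lipschitz, uniformly for $\theta$ near $\theta_0$. By (7), we also have $y=Y_{\theta'}(h+\nabla R_\theta(y)-\nabla R_{\theta'}(y))$. Taking $\theta=\theta_0$ shows that $Y_{\theta'}(h)$ is locally bounded. The same identity then gives the Lipschitz property in $\theta$.

Replacing $\alpha_0$ by $\alpha_0-B_0h$ adds $h^\top y$ to $R_{\theta_0}(y)$. Rademacher's theorem therefore gives regularity for almost every $\alpha_0$.

The convex function $W(h)=\max_{y\in\mathcal Y}\{F_{\theta_0}(y)+h^\top y\}$ has gradient $Y$. Thus $S$ is a second derivative and is symmetric. Inequality (8) gives $SQS\preceq S$, that is, $P^2\preceq P$. Hence $0\preceq P\preceq I$.

(b) By (7), $Y(h)=y^*$ exactly when $\Delta_{\theta_0}(y)\ge h^\top(y-y^*)$ on $\mathcal Y$. So $\theta_0$ is pinned exactly when $\Delta_{\theta_0}(y)\ge2b|y-y^*|$ for some $b>0$. Both claims follow from (7) once $|\nabla R_\theta(y^*)-g|\le b$ and $|h|\le b$.

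(c) The polyhedron $\Phi$ is the zero set of $\Delta_{\theta_0}$ in $\mathcal Y$. Hoffman's bound gives $\Delta_{\theta_0}(y)\ge c\operatorname{dist}(y,\Phi)$ on $\mathcal Y$. The point $Y(h)$ lies within $O(|h|)$ of $y^*$ and minimizes
$$
\tfrac12\|y-y^*\|_Q^2-h^\top y+\Delta_{\theta_0}(y).
$$
Moving it to its nearest point in $\Phi$ changes this objective by at most $(C|h|-c)\operatorname{dist}(Y(h),\Phi)$. Hence $Y(h)\in\Phi$ for small $h$.

It follows that, for small $h$, $Y(h)-y^*$ is the $Q$-projection of $Q^{-1}h$ onto the tangent cone of $\Phi$ at $y^*$. This projection is positively homogeneous. It is therefore differentiable at $0$ exactly when it is linear, which means that the cone is a subspace. That happens exactly when $y^*$ is in the relative interior of $\Phi$. In this case $P$ is an orthogonal projection of rank $\dim\Phi$. ∎

## EC.3. Proof of Lemma 2

Write $y=y_\theta^*$ and $\chi=\nabla R_\theta(y)-\nabla R_{\theta_0}(y)$. Then $\chi=O(r)$, and $y=Y(\chi)$ by (7). Since $\chi=\nabla R_\theta(y^*)-g+O(r^2)$, part (a) follows.

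The quadratic $R_\theta-R_{\theta_0}$ has gradient $\chi$ at $y$ and Hessian $O(r)$. Thus, for $x\in\mathcal Y$,
$$
G_\theta(x)=W(\chi)-F_{\theta_0}(x)-\chi^\top x+O(r|x-y|^2).\tag{9}
$$
For $h_1,h_2=O(r)$, integrating $\nabla W=Y$ along a segment gives
$$
W(h_2)-W(h_1)-(h_2-h_1)^\top Y(h_1)=\tfrac12(h_2-h_1)^\top S(h_2-h_1)+o(r^2).\tag{10}
$$
There is no remainder in (10) if $Y$ is affine near $0$.

For (b), define $y'$ and $\chi'$ from $\theta'$ in the same way. Put $x=y'$ in (9) and use $F_{\theta_0}(y')=W(\chi')-\chi'^\top y'$. Up to $O(r|\theta'-\theta|^2)$, the result is the left side of (10) with $(h_1,h_2)=(\chi',\chi)$. Finally,
$$
\chi'-\chi=h+\nabla(R_\theta-R_{\theta_0})(y')-\nabla(R_\theta-R_{\theta_0})(y)=h+O(r|\theta'-\theta|),
$$
and $h=O(|\theta'-\theta|)$. This proves (b).

For (c), take $f=Q^{1/2}(P+\epsilon I)^{-1}e$, which is $O(r)$. By definition, $F_{\theta_0}(x)+(\chi+f)^\top x\le W(\chi+f)$. Combining this with (9) and (10) gives
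$$
G_\theta(x)\ge f^\top(x-y)-\tfrac12f^\top Sf-o(r^2)\ge\tfrac12e^\top(P+\epsilon I)^{-1}e-o(r^2).\qquad∎
$$

## EC.4. Proof of Lemma 3

If the algorithm closes, continue its recursions with fictitious demands $D_\theta(p_t)$ and zero noise. Until the last paragraph, $Z_t$ and $e_t=D_\theta(p_t)-\tilde y$ refer to this continued process. Its noise is a bounded martingale difference sequence with $\mathbb E\|\varepsilon_t\|_Q^2\le2\beta+o(1)$.

In this proof, matrix norms are induced by $\|\cdot\|_Q$, which agrees with $\|\cdot\|_{Q_\theta}$ up to a factor $1+o(1)$. Put $K=B\tilde B^{-1}$ and $\epsilon=\|K-I\|=O(\rho_T)$. We may assume $\epsilon\le1/4$. Since $\|I-K/i\|\le1-(1-\epsilon)/i$,
$$
\Big\|\prod_{i=i_0}^{i_1-1}(I-K/i)\Big\|\le(i_0/i_1)^{1-\epsilon}.\tag{11}
$$

*First half.* With $n=t-t_0+\ell$, the recursion is
$$
e_{t+1}=(I-K/n)e_t-K\varepsilon_t/n.
$$
By (11), $e_t$ is a deterministic vector of norm $O(\rho_T(\ell/n)^{3/4})$ plus a weighted sum of noise terms. The squared norms of the weights sum to at most
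$$
(1+\epsilon)^2\sum_{\ell<i<n}i^{-2}\Big(\frac{i+1}n\Big)^{2-2\epsilon}\le\frac{1+o(1)}n.
$$
Therefore
$$
\sum_{t_0<t\le t_1}\mathbb E\|e_t\|_Q^2\le(2\beta+o(1))\log T+O(\ell\rho_T^2).\tag{12}
$$

Let $U=|Z_{t_1}|/\sqrt T+\sqrt T|e_{t_1}|$. We have
$$
|Z_t|\le Ct_0+\sum_{t_0<s\le t}|e_s|+\Big|\sum_{t_0<s\le t}\varepsilon_s\Big|,
$$
so Minkowski's inequality gives $\mathbb EU^2=O(\sqrt{\log T})$.

*Second half.* With $j=T-t+\ell$, the recursions are
$$
Z_{t+1}=(I-K/j)Z_t+e_{t_1}+\varepsilon_{t+1},\qquad e_{t+1}=e_{t_1}-KZ_t/j.
$$
Thus $Z_t$ is the sum of two parts. The first is determined at time $t_1$. By (11), its norm is at most
$$
C(j/T)^{3/4}|Z_{t_1}|+C|e_{t_1}|\sum_{j\le i\le T}(j/i)^{3/4}\le Cj^{3/4}T^{-1/4}U.\tag{13}
$$
The second is a weighted sum of later noise terms. Its squared weights sum to at most
$$
\sum_{i\ge j}\Big(\frac{j+1}{i+1}\Big)^{2-2\epsilon}=(1+o(1))j.
$$
The two parts are orthogonal, so
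$$
\mathbb E\|e_{t+1}\|_Q^2\le\frac{2\beta+o(1)}j+\frac{C\,\mathbb EU^2}{\sqrt{jT}}.
$$
Summing over $t$, and separately taking $j=\ell$ in the decomposition of $Z_t$, gives
$$
\sum_{t>t_1}\mathbb E\|e_t\|_Q^2\le(2\beta+o(1))\log T,\qquad\mathbb E|Z_T|=O(\sqrt\ell)=o(\log T).\tag{14}
$$

*Closing.* Apply Azuma–Hoeffding to these representations and use (3). There is an event $\mathcal E$ of probability $1-O(T^{-2})$ on which
$$
U=O(\sqrt{\log T}),\qquad\max_{t\le t_1}|Z_t|=o(T),\qquad\max_t|e_t|=o(1).
$$
On $\mathcal E$, all prescribed prices are $p^*+o(1)$ and so lie in $\mathcal P$.

Because $A\tilde y\le\gamma$, the stock with $i$ periods left is at least $i\gamma-AZ_{T-i}$, as long as the algorithm has not yet closed. Closing for lack of stock at that moment therefore requires $|Z_{T-i}|\ge ci-C$.

On $\mathcal E$ this cannot occur in the first half. In the second half, (13) is $o(i)$. Let $\tau$ be the number of closed periods. For $i\ge\ell^{3/5}$, Azuma–Hoeffding gives
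$$
\mathbb P(\tau=i,\ \mathcal E)\le Ce^{-ci^2/(i+\ell)}\le Ce^{-ci^{1/3}/2}.
$$
Hence $\mathbb E\tau\le\ell^{3/5}+O(1)=o(\log T)$.

On $\mathcal E$, actual and fictitious sales differ by $O(1)$ in each closed period. Off $\mathcal E$, both random quantities in (5) are $O(T)$. Thus (12) and (14) imply (5). In the variant with known $\theta$, we have $e_t=0$ for $t\le t_1$, so the contribution (12) disappears. ∎

## EC.5. Proof of Theorem 1

By (6), it suffices to study $J_{\rm D}-J^\pi$. Steps I and II prove part (i). They also cover every radius $\delta_T\le a^2$ when $Y$ is affine near $0$, which we need for Corollary 1. Steps III–V prove part (ii).

### Step I: The Pilot and the Cost of Probing

With probability $1-O(T^{-2})$, both $|\hat\theta-\theta|$ and $\|\hat\Sigma-\Sigma\|$ are $O(a^2)$. The complement contributes $o(1)$ to (2), so we condition on such a pilot.

Suppose first that probing is skipped. By (7), the convex set $\mathcal G(\hat y)$ contains all the points $\nabla R_{\hat\theta}(\hat y)\pm a\mathbf e_i$. It therefore contains the ball of radius $a/\sqrt N$ around $\nabla R_{\hat\theta}(\hat y)$, and this ball contains $\nabla R_\theta(\hat y)$. Thus $\hat y=y^*_\theta$ exactly. Proposition 1 and Lemma 3 bound the loss by $O(\ell)$.

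Now suppose that probing occurs. Lemma 1(a) gives
$$
Y_{\hat\theta}(a\mathbf e_i)-\hat y=Y(a\mathbf e_i)-y^*+O(a^2),
$$
so $\hat S=S+o(1)$. With $\omega_i=2n_ia^2$, it follows that
$$
q_i^\top Pq_i=\kappa_i+o(1),\qquad\sum_i\sqrt{\kappa_i}=k+o(1),\qquad\omega_i=(1+o(1))\sigma\sqrt T(\sqrt{\kappa_i}+\eta).
$$
Probing ends at $t_0=O(\sqrt T\log^{1/4}T)$ and uses prices $p^*+o(1)$. The algorithm therefore does not close during this phase.

Moreover, $D_\theta(\hat p\pm av_i)-y_\theta^*=\pm a\hat Q^{-1/2}q_i+O(a^2)$. The periods up to $t_0$ thus contribute to (2) at most
$$
O(\ell)+\tfrac12(1+o(1))\sum_i\omega_i=\tfrac12(k+N\eta+o(1))\sigma\sqrt T.\tag{15}
$$

### Step II: The Cost of Committing

Let $X=\tilde B-B$, and let $\bar\varepsilon$ be the mean noise during probing. The design is balanced, so
$$
(D_{\tilde\theta}-D_\theta)(\hat p)=\bar\varepsilon,\qquad Xv_i=\frac1{2n_ia}\sum\pm\varepsilon_t.
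$$
The sum runs over the probes in direction $i$, each taken with its sign. Consequently, the variables $m^\top Xv_i$ are centered and uncorrelated, with variances at most $(\sigma^2+o(1))/\omega_i$.

We also have $\mathbb E|\bar\varepsilon|^2=o(T^{-1/2})$ and $\mathbb E|\tilde\theta-\theta|^2=O(T^{-1/2})$. The event $\mathcal E'=\{|\tilde\theta-\theta|\le a^2\}$ has probability $1-O(T^{-2})$.

On $\mathcal E'$, apply Lemma 2(b) with $\theta'=\tilde\theta$ and $r=\delta_T+|\tilde\theta-\theta|$. Its remainders have expectation $o(T^{-1/2})$ if $\delta_T=O(T^{-1/4})$ or if $Y$ is affine near $0$. By (4),
$$
h=h^\circ+O(|\bar\varepsilon|+a^2\|X\|),\qquad h^\circ=\hat B^{-\top}X^\top m=\hat Q^{1/2}\sum_i(m^\top Xv_i)q_i.
$$
Since $S\succeq0$, we may drop the indicator of $\mathcal E'$ from the main term $h^{\circ\top}Sh^\circ$. This gives
$$
T\,\mathbb E[G_\theta(\tilde y);\mathcal E']\le\frac T2\sum_i\frac{\sigma^2\kappa_i}{\omega_i}+o(\sqrt T)\le\tfrac12(k+o(1))\sigma\sqrt T.\tag{16}
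$$

For the remaining terms of (2), use
$$
\|y_t-y_\theta^*\|^2_{Q_\theta}\le(1+T^{-1/4})\|\tilde y-y_\theta^*\|^2_{Q_\theta}+2T^{1/4}\|y_t-\tilde y\|^2_{Q_\theta}
$$
and $\Delta_\theta(z)\le\Delta_\theta(\tilde y)+C|z-\tilde y|$. By (1) and Lemma 3, their conditional expectation on $\mathcal E'$ is at most $(1+o(1))TG_\theta(\tilde y)+O(T^{1/4}\ell)$. Adding (15) and (16) proves part (i).

### Step III: A Least Favorable Family

Define
$$
x(p)=Q^{1/2}B_0(p-p^*),\qquad\xi(\zeta)=m^\top\zeta/\sigma^2,\qquad v_0=\Sigma m/\sigma^2.
$$
Take parameters $(u_0,u)\in\mathbb R\times\mathbb R^N$, and write $x_t=x(p_t)$ and $w_t=u_0+u^\top x_t$. In open periods, let $d_t=D_{\theta_0}(p_t)+\zeta_t$, where $\zeta_t$ has conditional density $1+w_t\xi(\zeta)$ with respect to $\nu$.

Mean demand is $D_{\theta_0}(p_t)+w_tv_0$, which is affine in price. The support is unchanged, and the covariance changes by $O(|w_t|)$. Draw $(u_0,u)$ from $\Pi_r$ with $r=c\Lambda T^{-1/4}$. For a small fixed $c$ and large $T$, all these instances lie in $\mathcal I(\Lambda T^{-1/4})$.

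The slope matrix is $B_0+v_0u^\top Q^{1/2}B_0$, and $m^\top v_0=1$. Formula (4) therefore gives
$$
\nabla R_\theta(y^*)-g=Q^{1/2}u-B_0^{-1}v_0u_0+O(r^2).
$$
By Lemma 2(a), there is a fixed vector $c_0$ with
$$
Q^{1/2}(y_\theta^*-y^*)=Pu+c_0u_0+o(r).\tag{17}
$$

From now on, expectations include the prior. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\Lambda$, but not on the policy. Let $\mathcal L$ be the prior mean of $J_{\rm D}-J^\pi$. We may assume $\mathcal L\le(k\sigma+1)\sqrt T$, since otherwise there is nothing to prove.

Let $\bar x$ be the average of $x_t$ over open periods, or $0$ if there are none. Define the dispersion
$$
\mathcal J=\sum_{t\text{ open}}|x_t-\bar x|^2.
$$
By (2) and $y^*\ne0$, the expected number of closed periods is $O(\sqrt T)$. In open periods $x_t=Q^{1/2}(y_t-y_\theta^*)+O(r)$, so $\mathbb E\sum_{t\text{ open}}|x_t|^2=O(\sqrt T)$. More than half the periods are closed with probability $O(T^{-1/2})$, and $\bar x$ is bounded. Hence
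$$
\mathbb E\mathcal J=O(\sqrt T),\qquad\mathbb E|\bar x|^2=O(T^{-1/2}).\tag{18}
$$

Let $\bar y=T^{-1}\sum_ty_t$. Then
$$
\sum_t\|y_t-y^*_\theta\|_{Q_\theta}^2=\sum_t\|y_t-\bar y\|_{Q_\theta}^2+T\|\bar y-y_\theta^*\|_{Q_\theta}^2.
$$
In open periods, $Q^{1/2}y_t$ is an affine function of $x_t$ with slope $I+O(r)$. The first sum on the right is therefore at least $(1-O(r))\mathcal J$. For the second term, use $\mathbb E|z-\bar y|^2=O(1/T)$ and
$$
\|\bar y-y_\theta^*\|_{Q_\theta}^2\ge(1-T^{-1/4})\|z-y_\theta^*\|_{Q_\theta}^2-T^{1/4}\|z-\bar y\|_{Q_\theta}^2.
$$
Together with (1), (2) and $\mathcal L=O(\sqrt T)$, these estimates give
$$
\mathcal L\ge\tfrac12\mathbb E\mathcal J+T\,\mathbb EG_\theta(z)-o(\sqrt T).\tag{19}
$$

### Step IV: Information Along a Data-Dependent Direction

Relative to Lebesgue measure and the law of the data under the reference instance, the joint density is
$$
\varrho=\Pi_r(u_0,u)\prod_{t\text{ open}}\big(1+w_t\xi(\zeta_t)\big).
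$$
Holding the data fixed, define
$$
\partial_i=\frac{\partial}{\partial u_i}-\bar x_i\frac{\partial}{\partial u_0},\qquad V=(\partial_i\log\varrho)_{i=1}^N.
$$
These derivatives rotate the demand curve around the average posted price. Put $\psi_t=\xi(\zeta_t)/(1+w_t\xi(\zeta_t))$. Since $\partial_iw_t=(x_t-\bar x)_i$, Lemma EC.1 gives
$$
\mathbb E|V|^2\le\frac C{r^2}+\mathbb E\sum_{t\text{ open}}\psi_t^2|x_t-\bar x|^2,
$$
where $C$ does not depend on $\Lambda$.

Given the parameter and $\mathcal F_{t-1}$, the mean of $\psi_t^2$ in an open period is
$$
\int\frac{\xi^2}{1+w_t\xi}\,d\nu=\frac{1+O(r)}{\sigma^2}.
$$
Let $\Xi_t$ be $\psi_t^2$ minus this mean, and let $\Xi_t=0$ and $x_t=0$ in closed periods. The $\Xi_t$ are bounded martingale differences. The average $\bar x$ depends on the future, so we expand
$$
\sum_t\Xi_t|x_t-\bar x|^2=\sum_t\Xi_t|x_t|^2-2\bar x^\top\sum_t\Xi_tx_t+|\bar x|^2\sum_t\Xi_t.
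$$
The first term has mean zero. The other two martingale sums have second moments $O(T)$. By Cauchy–Schwarz, (18) and the boundedness of $\bar x$, the last two terms have means $O(T^{1/4})$. Hence
$$
\sigma^2\,\mathbb E|V|^2\le\mathbb E\mathcal J+C\sqrt T/\Lambda^2+o(\sqrt T).\tag{20}
$$
In particular, $r\,\mathbb E|V|=O(1)$.

### Step V: Combining the Two Costs

Let $z'=z$ if $|z-y^*|\le C_1r$, and let $z'=y^*$ otherwise. Lemma 2(b) gives $G_\theta(y^*)=O(r^2)$, while (1) gives $G_\theta(z)\ge c|z-y_\theta^*|^2$. For a large fixed $C_1$, we therefore have $G_\theta(z)\ge G_\theta(z')$.

Put $e=Q^{1/2}(z'-y_\theta^*)$. Since $z'$ is a function of the data, (17), (18) and Lemma EC.1 yield
$$
\mathbb E[eV^\top]=P-c_0\,\mathbb E\bar x^\top+o(r)\,\mathbb E|V|=P+o(1).
$$
Fix $\epsilon>0$. Combine (19), (20) and Lemma 2(c), and then apply the arithmetic–geometric mean inequality:
$$
\begin{aligned}
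\mathcal L+\frac{C\sqrt T}{\Lambda^2}+o(\sqrt T)&\ge\mathbb E\Big[\frac{\sigma^2}2|V|^2+\frac T2e^\top(P+\epsilon I)^{-1}e\Big]\\
&\ge\sigma\sqrt T\;\mathbb E\big[V^\top(P+\epsilon I)^{-1/2}e\big]\\
&=\sigma\sqrt T\,\big(\operatorname{tr}[(P+\epsilon I)^{-1/2}P]+o(1)\big).
\end{aligned}
$$
The supremum over instances is at least the prior mean. Letting $T\to\infty$ and then $\epsilon\to0$ proves part (ii). ∎

## EC.6. Proofs of Theorem 2 and Corollary 1

In Steps I–III, $\theta_0$ is pinned. By Lemma 1(b), $y_\theta^*=y^*$ throughout $\mathcal I(\delta_T)$ for large $T$. Write $e_t=y_t-y^*$, and split (2) as $\mathcal L_1+\mathcal L_2$, where
$$
\mathcal L_1=\tfrac12\mathbb E\sum_{t\le t_1}\|e_t\|^2_{Q_\theta},\qquad\mathcal L_2=\tfrac12\mathbb E\sum_{t>t_1}\|e_t\|^2_{Q_\theta}+T\,\mathbb E\Delta_\theta(z).
$$

### Step I: The Loss at the End of the Season

We show that $\mathcal L_2\ge(\beta-o(1))\log T$ for every instance and every admissible policy, including a policy that knows the instance. Each closed period after $t_1$ adds at least a positive constant to $\mathcal L_2$. We may therefore assume that their expected number is $O(\log T)$.

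In this step, norms and inner products are those of $Q_\theta$. Put
$$
j_t=T-t+\log^2T,\qquad H_t=\sum_{t_1<s\le t}\varepsilon_s/j_s,\qquad Z=T(z-y^*)=\sum_t(e_t+\varepsilon_t).
$$
By Azuma–Hoeffding, $|Q_\theta H_T|\le b$ except with probability $Ce^{-c\log^2T}$. Also $|Z||H_T|=O(T\log T)$ always. Lemma 1(b) and martingale orthogonality thus give
$$
T\,\mathbb E\Delta_\theta(z)+o(1)\ge\mathbb E\langle Z,H_T\rangle=\sum_{t>t_1}\mathbb E\Big[\langle e_t,H_{t-1}\rangle+\frac{\|\varepsilon_t\|^2}{j_t}\Big].
$$
Now $\tfrac12\|e_t\|^2+\langle e_t,H_{t-1}\rangle\ge-\tfrac12\|H_{t-1}\|^2$, and
$$
\sum_{t>t_1}\mathbb E\|H_{t-1}\|^2=\sum_{s>t_1}\frac{T-s}{j_s^2}\,\mathbb E\|\varepsilon_s\|^2\le\sum_{s>t_1}\frac{\mathbb E\|\varepsilon_s\|^2}{j_s}.
$$
Therefore
$$
\mathcal L_2\ge\tfrac12\sum_{t>t_1}\frac{\mathbb E\|\varepsilon_t\|^2}{j_t}-o(1).
$$
In open periods, the conditional mean of $\|\varepsilon_t\|^2$ is $2\beta+o(1)$. Closed periods reduce the sum by only $O(1/\log T)$, because $j_t\ge\log^2T$. Finally, $\sum_{t>t_1}1/j_t=(1+o(1))\log T$. This proves the claim. Together with (6), it proves part (i).

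### Step II: The Loss from Finding the Prices

Draw $u\in\mathbb R^N$ from $\Pi_r$ with $r=c\delta_T$. In open periods, let $d_t=D_{\theta_0}(p_t)+\zeta_t$, where $\zeta_t$ has density $1+u^\top\Sigma^{-1}\zeta$ with respect to $\nu$. Then $D_\theta=D_{\theta_0}+u$. For small $c$, these instances lie in $\mathcal I(\delta_T)$.

Set $\hat u_t=y^*-D_{\theta_0}(p_t)$ in open periods and $\hat u_t=0$ in closed periods. In both cases $\|e_t\|_Q\ge\|\hat u_t-u\|_Q$ for large $T$.

Let $V_t$ be the gradient in $u$ of the log joint density of $u$ and $\mathcal F_{t-1}$. It is the sum of the prior score and at most $t-1$ martingale differences. Hence
$$
\mathbb E[V_tV_t^\top]\preceq\big(Cr^{-2}+(1+o(1))t\big)\Sigma^{-1}.
$$
Lemma EC.1 gives $\mathbb E[(\hat u_t-u)V_t^\top]=I$, so $\mathbb E[(\hat u_t-u)^\top Q\Sigma V_t]=\operatorname{tr}(Q\Sigma)=2\beta$. By Cauchy–Schwarz,
$$
\mathbb E\|e_t\|_Q^2\ge\frac{(2\beta)^2}{\mathbb E\|\Sigma V_t\|_Q^2}\ge\frac{2\beta}{Cr^{-2}+(1+o(1))t}.
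$$
Sum over $t\le t_1$ and use $r=T^{-o(1)}$. The prior mean of $\mathcal L_1$ is then at least $(\beta-o(1))\log T$.

### Step III: Completing the Proof

By Steps I and II, every policy has $J_{\rm D}-J^\pi\ge(2\beta-o(1))\log T$ on some instance in $\mathcal I(\delta_T)$.

Conversely, run Algorithm 2 with $t_0=0$, $\tilde\theta=\theta_0$ and
$$
\ell=\big\lfloor\min\{\log^{3/2}T,\ \delta_T^{-1}\log T\}\big\rfloor.\tag{21}
$$
Then (3) holds and $\ell\delta_T^2=o(\log T)$. Proposition 1 and Lemma 3 give $J_{\rm D}-J^\pi\le(2\beta+o(1))\log T$ uniformly. Subtracting the gap in part (i) proves part (ii).

For part (iii), Lemma 1(b) shows that Algorithm 1 skips probing after every accurate pilot. Step I of EC.5 then bounds its regret by $O(\ell)$. ∎

*Proof of Corollary 1.* By Lemma 1(c), $k=\dim\Phi$ and $Y$ is affine near $0$. If $k=0$, the claim is Theorem 2(ii).

Let $k\ge1$. For every fixed $\Lambda$, we have $\delta_T\ge\Lambda T^{-1/4}$ for large $T$. Theorem 1(ii) therefore gives the lower bound. For the upper bound, choose $\ell$ by (21), so that $\delta_T\le a^2$. Steps I and II of EC.5 bound the regret of Algorithm 1 on $\mathcal I(\delta_T)$ by $(k+N\eta/2+o(1))\sigma\sqrt T$. Since $\eta>0$ is arbitrary, the claim follows. ∎
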